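# Sharp Limits on Accelerating the Fixed-Point Method with a Fixed Step Size for the Resolvent of Composed Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $T$ be maximally monotone, $A$ bounded and linear, and $U$ self-adjoint and strongly positive. The resolvent of $U^{-1}A^*TA$ can be recovered from a fixed point of a forward–backward operator $Q$ with step size $\lambda$. We determine the worst-case performance, in infinite dimensions, of the best deterministic method that only evaluates $Q$, where $\lambda>0$ is arbitrary but fixed during the run. First, when the spectrum of $AU^{-1}A^*$ lies in $[\mu,L]$ with $0<\mu<L$, we find the optimal linear rate in closed form for every $\lambda$. As $L/\mu\to\infty$, the best method is faster than the best plain iteration by a factor of exactly $\pi^2/4$. Second, when we only know that $\|AU^{-1}A^*\|\le L$ and that a dual solution has norm at most $R$, we find the optimal error after $N$ evaluations, exactly for $\lambda L\le1$ and asymptotically otherwise. Its infimum over $\lambda$ is $(1+o(1))R\sqrt L/(\pi\sqrt N)$, whereas $O(1/N)$ is attainable when $T$ is a subdifferential. For span methods, the second result also holds for the resolvent of a sum of $m\ge2$ maximally monotone operators.

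## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a bounded linear operator, and let $U$ be a self-adjoint, strongly positive operator on $H_1$. Suppose that $T:H_2\to2^{H_2}$ and $A^*TA$ are maximally monotone. Given $x\in H_1$, we wish to compute

$$u^*=J_{U^{-1}A^*TA}(x)=(I+U^{-1}A^*TA)^{-1}x.\tag{1}$$

This problem contains the scaled proximity operator of $\varphi\circ A$, total variation denoising, and the resolvent of a finite sum of operators.

Micchelli et al. [1] treated the case $T=\partial\varphi$, $U=I$ by a fixed-point equation, and Moudafi [2] passed to monotone $T$. Yang, Tang and Zhu [3] allowed a general $U$. With $M=AU^{-1}A^*$ and $\lambda>0$, they considered

$$Qy=(I-J_{T/\lambda})\big(Ax+(I-\lambda M)y\big),\qquad u(y)=x-\lambda U^{-1}A^*y.\tag{2}$$

Put $s=\lambda L$, where $L$ is a bound on $\|M\|$. Under standard conditions on the relaxation parameters, it is shown in [3] that $u(y_k)\to u^*$ for

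$$y_{k+1}=(1-\alpha_k)y_k+\alpha_kQy_k,\qquad 0<s<2,\quad 0<\alpha_k<2-s/2.\tag{3}$$

There are many ways in which one might hope to improve (3). Condat et al. [4] showed that $\alpha_k<2$ suffices when $s\le1$, and under-relaxation permits $s<4$; see Giselsson [5]. One can also apply inertia [6], Halpern's anchoring [7] or Anderson mixing [8] to $Q$. For $T=\partial\varphi$, inertia gives an error of order $1/N$ after $N$ evaluations of $Q$, as shown by Beck and Teboulle [9]. For general $T$, the primal–dual method of Boţ et al. [10] reaches the same order, but it varies its step sizes and uses $A$, $A^*$ and the resolvents separately. We ask how much can be gained without taking $Q$ apart.

Known lower bounds do not settle this. Park and Ryu [11] found the exact complexity of fixed-point problems for arbitrary nonexpansive and contractive maps, and Jia et al. [12] studied Anderson acceleration of a single resolvent. However, $Q$ has more structure than such maps, and it can be expansive when $s>2$. For affine maps with spectrum in a given set, optimal rates follow from conformal mapping. This theory is due to Niethammer and Varga [13] and Eiermann et al. [14], and Azizian et al. [15] applied it to games. It does not give global guarantees for a nonsmooth $Q$.

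We answer the question for deterministic methods that only evaluate $Q$, with any fixed $\lambda>0$. If $\mu I\preccurlyeq M\preccurlyeq LI$ and $0<\mu<L$, the optimal worst-case linear rate is

$$\rho(\lambda)=\begin{cases}\dfrac{1-\lambda\mu}{1+\lambda\mu},&\lambda\le1/L,\\[3mm]\dfrac{\sin((s-1)\theta/2)}{\sin((s+1)\theta/2)},\quad\theta=\dfrac{\pi(1-\lambda\mu)}{\lambda(L-\mu)},&1/L<\lambda<1/\mu,\\[3mm]\dfrac{s-1}{s+1},&\lambda\ge1/\mu.\end{cases}\tag{4}$$

With $\kappa=L/\mu$, it always exceeds $(4\kappa-\pi^2)/(4\kappa+\pi^2)$, so a dependence on $\sqrt\kappa$ is impossible (Theorem 1). If $\mu=0$ and a dual solution has norm at most $R$, the optimal squared error is asymptotic to $LR^2/(c(s)N)$ (Theorem 2), where

$$c(s)=\begin{cases}4s,&0<s\le1,\\2\pi(s-1)\tan\dfrac{\pi}{2s},&s>1.\end{cases}\tag{5}$$

The supremum of $c$ is $\pi^2$, and it is approached only as $s\to\infty$, far outside the range in (3). The matching upper bounds come from extrapolation schemes with predetermined coefficients, and they hold for nonlinear $T$.

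Section 2 fixes the model. Section 3 proves the two main theorems. Section 4 treats finite sums and compares with proximity operators, and Section 5 concludes.

## 2. Preliminaries

We write $\mathcal P_\alpha(H)$ for the bounded self-adjoint operators $U\succcurlyeq\alpha I$, where $\alpha>0$. For $G\succcurlyeq0$, we put $\|y\|_G^2=\langle y,Gy\rangle$. The normal cone operator of a closed convex set $\Delta$ is $N_\Delta$. The open unit disc is $\mathbb D$, and its boundary is $\mathbb T$. Unless a measure is shown, integrals over $\mathbb T$ or an arc are taken with respect to normalized arc length. Vector-valued polynomials take values in the complexified space.

**Lemma 1** ([16]). *The following hold in real Hilbert spaces.*

*(i) A map $J:H\to H$ is firmly nonexpansive if and only if $I-J$ is, and if and only if $J$ is the resolvent of a maximally monotone operator.*

*(ii) A maximally monotone operator with bounded range has full domain.*

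*(iii) The sum of two maximally monotone operators, one of which has full domain, is maximally monotone.*

*(iv) If $T$ is maximally monotone and $\operatorname{ran}A-\operatorname{dom}T=H_2$, then $A^*TA$ is maximally monotone.*

We call $v^*$ a *dual solution* of (1) if $v^*\in T(Au^*)$ and $u^*=x-U^{-1}A^*v^*$. The equation $Qy=y$ is equivalent to $\lambda y\in T(Au(y))$. Hence the fixed points of $Q$ are the points $y^*=v^*/\lambda$. Put $G=\lambda M$ and $F=I-G$. For every fixed point $y^*$ and every $y$,

$$\|u(y)-u^*\|_U^2=\lambda\|y-y^*\|_G^2,\tag{6}$$

$$\|Qy-y^*\|^2\le\langle Qy-y^*,F(y-y^*)\rangle.\tag{7}$$

The second relation is the firm nonexpansiveness of $I-J_{T/\lambda}$.

**Definition 1.** Fix $0\le\mu<L$ and $R>0$. An instance of (1) is *admissible* if $\mu I\preccurlyeq M\preccurlyeq LI$ and some dual solution has norm at most $R$.

An *$N$-step method* knows $\lambda,\mu,L,R$. It chooses $y_1,\dots,y_N$ and an output $y_{N+1}$ in $H_2=\ell^2$, where each $y_n$ is an arbitrary function of $Qy_1,\dots,Qy_{n-1}$. We set

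$$\varepsilon_N(\lambda)=\inf_{\text{methods}}\ \sup_{\text{admissible instances}}\|u(y_{N+1})-u^*\|_U,\qquad N\ge1.$$

A *span method*, in any space $H_2$, is one that keeps $y_n\in\operatorname{span}\{Qy_1,\dots,Qy_{n-1}\}$ for $n\le N+1$. Its coefficients may depend on the instance in any way.

When started at $0$, the iteration (3) and its inertial, Halpern and Anderson variants are span methods. All our lower bounds hold for both types of method. All our upper bounds use span methods with predetermined coefficients, and they hold in every Hilbert space.

We need one conformal map. Let $0\le a<1$, $b\ge0$ and $a+b>0$. If $ab>0$, put $\theta=\pi a/(a+b)$ and

$$K(z)=\frac1{\mathrm ib\theta}\log\frac{1-ze^{-\mathrm i\theta}}{1-ze^{\mathrm i\theta}}=\frac2b\sum_{j\ge1}\frac{\sin j\theta}{j\theta}z^j,\qquad\rho=\frac{\sin(b\theta/2)}{\sin((b+2)\theta/2)}.\tag{8}$$

If $b=0$, put $K(z)=\frac{2z}{a(1+z)}$ and $\rho=\frac a{2-a}$. If $a=0$, put $K(z)=\frac{2z}{b(1-z)}$ and $\rho=\frac b{b+2}$. In all cases, define real numbers $k_j$ and $\gamma_n$ by

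$$K(z)=\sum_{j\ge1}k_jz^j,\qquad\frac1{1-K(z)}=\sum_{n\ge0}\gamma_nz^n.$$

Thus $\gamma_0=1$ and $\gamma_n=\sum_{j<n}k_{n-j}\gamma_j$ for $n\ge1$.

**Lemma 2.** *The following hold.*

*(i) We have $\xi\operatorname{Re}K(z)<1$ for all $z\in\mathbb D$ and $\xi\in[-b,a]$.*

*(ii) The map $K$ extends continuously to all but at most two points of $\mathbb T$. There $f\operatorname{Re}K=1$ for a step function $f$ with values in $\{a,-b\}\setminus\{0\}$.*

*(iii) We have $0<\rho<1$ and $K(\rho)=1$.*

*(iv) The function $z/K(z)$ is bounded and holomorphic in $\mathbb D$. Moreover, $K'(\rho)\ne0$ and $\gamma_n=\rho^{-n-1}/K'(\rho)+O(1)$.*

**Proof.** Let $ab>0$. The Möbius map inside the logarithm sends $\mathbb D$ onto the half-plane $-\theta<\arg w<\pi-\theta$. Since $(\pi-\theta)/(b\theta)=1/a$, the map $K$ sends $\mathbb D$ conformally onto the strip $-1/b<\operatorname{Re}w<1/a$. The two arcs between $e^{\pm\mathrm i\theta}$ go to its two edges. This gives (i) and (ii).

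Since $a<1$, we have $(b+1)\theta<\pi$, and so $0<\rho<1$. The identity

$$1-\rho e^{-\mathrm i\theta}=\frac{\sin\theta}{\sin((b+2)\theta/2)}\,e^{\mathrm ib\theta/2}$$

gives $K(\rho)=1$. If $ab=0$, then $K$ maps $\mathbb D$ conformally onto $\{\operatorname{Re}w<1/a\}$ or $\{\operatorname{Re}w>-1/b\}$, and (i)–(iii) are immediate.

In every case $K$ is injective and open. Hence, for $z_0\in\mathbb D$, the function $K-K(z_0)$ has a simple zero at $z_0$ and is bounded away from zero outside any neighborhood of $z_0$. Taking $z_0=0$ proves the first claim of (iv). Taking $z_0=\rho$ shows that $\frac1{1-K(z)}-\frac1{K'(\rho)(\rho-z)}$ is bounded and holomorphic. Its Taylor coefficients are therefore bounded. □

**Lemma 3.** *The function $h(t)=\frac{1-t}t\tan\frac{\pi t}2$ satisfies $2/\pi<h<\pi/2$ on $(0,1)$, with $h(0+)=\pi/2$ and $h(1-)=2/\pi$. Consequently, $c(s)<\pi^2$ for all $s>0$, and $c(s)\to\pi^2$ as $s\to\infty$.*

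**Proof.** The upper bound follows from $\sin(\pi t/2)<\pi t/2$ and $\cos(\pi t/2)>1-t$. The limit at $0$ is clear. The lower bound and the other limit follow from $h(t)h(1-t)=1$. Finally, $c(s)=2\pi h(1/s)$ for $s>1$. □

## 3. Complexity of the Fixed-Point Approach

We first reduce lower bounds to a geometric construction. We then treat $\mu>0$ and $\mu=0$ in turn.

### 3.1. Chains and Lower Bounds

A *chain* consists of a separable real Hilbert space $E$, a self-adjoint operator $G$ on $E$ with $\lambda\mu I\preccurlyeq G\preccurlyeq sI$, a firmly nonexpansive $J:E\to E$ with $J0=0$, and vectors $p_0\ne0,p_1,\dots,p_N$. With $F=I-G$ and $\mathcal A_i=\operatorname{aff}\{p_0,\dots,p_i\}$, we require

$$JF(\mathcal A_{i-1})\subset\mathcal A_i,\qquad1\le i\le N.$$

We also require that $G$ is invertible or that $J$ has bounded range. The next proof uses the adversarial rotation of Nemirovsky and Yudin [17].

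**Lemma 4.** *For every chain and every $N$-step method or span method, there is an admissible instance such that*

$$\|u(y_{N+1})-u^*\|_U^2\ge LR^2\inf_{p\in\mathcal A_N}\frac{\|p\|_G^2}{s\|p_0\|^2}.\tag{9}$$

**Proof.** Replacing $p_i$ by $tp_i$ and $J$ by $tJ(\cdot/t)$, we may assume $\|p_0\|=R/\lambda$. Given a linear isometry $\Theta:E\to\ell^2$, take $H_1=H_2=\ell^2$, $U=I$ and

$$A=\lambda^{-1/2}\big(\Theta G\Theta^*+s(I-\Theta\Theta^*)\big)^{1/2},\qquad y^*=-\Theta p_0,\qquad x=\lambda Ay^*.$$

By Lemma 1(i), there is a maximally monotone $T$ with

$$(I-J_{T/\lambda})w=y^*+\Theta J\Theta^*(w-y^*).$$

Either $A$ is invertible, or $\operatorname{ran}T=\lambda\operatorname{ran}(I-J_{T/\lambda})$ is bounded. Hence $A^*TA$ is maximally monotone by Lemma 1(ii) and (iv). Substitution in (2) gives

$$Qy=\Theta\big(JF(p_0+\Theta^*y)-p_0\big).\tag{10}$$

In particular $Qy^*=y^*$, so the instance is admissible.

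Let $V_i=\mathcal A_i-p_0$ for $i\le N$, and let $V_{N+1}=E$. These are nested linear subspaces, and $V_0=\{0\}$. For a span method and any $\Theta$, induction in (10) gives $y_i\in\Theta V_{i-1}$.

For an $N$-step method, we build $\Theta$ during the run. When $y_i$ is produced, $\Theta$ has been defined on $V_{i-1}$. Let $\Theta e_i$, with $e_i\in V_{i-1}$, be the orthogonal projection of $y_i$ onto $\Theta V_{i-1}$. Extend $\Theta$ isometrically to $V_i$ so that $\Theta(V_i\ominus V_{i-1})$ is orthogonal to $y_1,\dots,y_i$. This is possible because only a finite-dimensional subspace of $\ell^2$ must be avoided. If $i\le N$, return the answer $\Theta(JF(p_0+e_i)-p_0)\in\Theta V_i$. The final isometry satisfies $\Theta^*y_i=e_i$ for every $i$, so all answers agree with (10).

In both cases, $p=p_0+\Theta^*y_{N+1}$ lies in $\mathcal A_N$. By (6), the squared error is at least $\lambda\|p\|_G^2$. Since $\lambda=LR^2/(s\|p_0\|^2)$, this proves (9). □

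### 3.2. The Optimal Linear Rate When $AU^{-1}A^*$ Is Invertible

Consider the following scheme, with $p_0=0$:

$$y_n=\frac1{\gamma_n}\sum_{j=0}^{n-1}k_{n-j}\gamma_jp_j,\qquad p_n=Qy_n,\qquad n\ge1.\tag{11}$$

If $\gamma_n=0$, we take $y_n=0$ instead. The coefficients come from a conformal map, as in the linear theory [13,14]. We handle the nonlinearity by a frequency-domain positivity argument of the kind used in control theory; compare Lessard et al. [18].

**Proposition 1.** *Suppose that a map $Q$ and a point $y^*$ satisfy (7), where $F$ is self-adjoint and $-bI\preccurlyeq F\preccurlyeq aI$. Then (11) satisfies*

$$|\gamma_N|\,\|p_N-y^*\|\le2\|y^*\|,\qquad N\ge1.$$

**Proof.** For arbitrary vectors $q_0,\dots,q_N$, put $\hat q(z)=\sum q_nz^n$. By Lemma 2(i),

$$\sum_{n=0}^N\Big(\|q_n\|^2-\Big\langle q_n,F\sum_{j<n}k_{n-j}q_j\Big\rangle\Big)=\lim_{r\uparrow1}\int_{\mathbb T}\big\langle\hat q,(I-\operatorname{Re}K(rz)F)\hat q\big\rangle\ge0.\tag{12}$$

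Now let $q_n=\gamma_n(p_n-y^*)$ and $w_n=F\sum_{j<n}k_{n-j}q_j$. If $n\ge1$ and $\gamma_n\ne0$, the recursion for $\gamma_n$ gives $w_n=\gamma_nF(y_n-y^*)$. Thus (7) yields $\|q_n\|^2\le\langle q_n,w_n\rangle$, and this is trivially true if $\gamma_n=0$. Applying (12) to $q_0,\dots,q_{N-1},q_N/2$, we obtain

$$0\le\|q_0\|^2+\tfrac14\|q_N\|^2-\tfrac12\langle q_N,w_N\rangle\le\|q_0\|^2-\tfrac14\|q_N\|^2.\qquad\square$$

**Theorem 1.** *Let $0<\mu<L$, $\kappa=L/\mu$ and $\lambda>0$, and let $\rho(\lambda)$ be given by (4). Then the following hold.*

*(i) There is a constant $C$, depending only on $\lambda\mu$ and $\lambda L$, such that for all $N\ge1$,*

$$R\sqrt\mu\,\rho(\lambda)^N\le\varepsilon_N(\lambda)\le CR\sqrt L\,\rho(\lambda)^N.$$

*(ii) We have $\rho(\lambda)>\dfrac{4\kappa-\pi^2}{4\kappa+\pi^2}$ for every $\lambda$, and*

$$\inf_{\lambda>0}\rho(\lambda)=1-\frac{\pi^2}{2\kappa}+o(1/\kappa)\qquad(\kappa\to\infty).$$

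**Proof.** (i) Take $a=\max\{1-\lambda\mu,0\}$ and $b=\max\{s-1,0\}$, so that $\rho=\rho(\lambda)$. By (6) and Proposition 1, the output $p_N$ has error at most $2R\sqrt L/|\gamma_N|$. Lemma 2(iv) gives the upper bound for large $N$. The output $0$ has error at most $R\sqrt L$, which covers the remaining $N$.

For the lower bound, let $\nu$ be the Poisson probability measure on $\mathbb T$ for the point $\rho$. Let $E$ be the complex space $L^2(\nu)$, regarded as a real Hilbert space. Let $F$ be multiplication by the function $f$ of Lemma 2(ii). Then $G=I-F$ is multiplication by a function with values in $\{\lambda\mu,s\}$.

Let $J$ be multiplication by $\zeta=1/(fK)$. Since $\operatorname{Re}(fK)=1$, we have $\operatorname{Re}\zeta=|\zeta|^2$, so $J$ is firmly nonexpansive. The operator $JF$ is multiplication by $1/K$. Hence the vectors $p_i=K^{-i}$ form a chain with $\|p_0\|=1$.

Every $p\in\mathcal A_N$ equals $P(1/K)$ for a polynomial $P$ of degree at most $N$ with $P(1)=1$. By Lemma 2, $z^NP(1/K(z))$ is bounded and holomorphic in $\mathbb D$, and its value at $\rho$ is $\rho^N$. The Poisson formula gives the Bernstein–Walsh type estimate

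$$\rho^N=\int z^Np\,d\nu\le\|p\|.$$

Therefore $\|p\|_G^2\ge\lambda\mu\rho^{2N}$, and Lemma 4 proves the lower bound.

(ii) In the first and third cases of (4), the ratio $(1-\rho)/(1+\rho)$ equals $\lambda\mu$ and $1/s$, respectively, and is at most $1/\kappa$. In the second case, put $t=\theta/\pi$. Then $0<t<st<1$ and $(1-st)/(1-t)=\lambda\mu$. By Lemma 3,

$$\frac{1-\rho}{1+\rho}=\frac{\tan(\theta/2)}{\tan(s\theta/2)}=\frac1\kappa\,\frac{h(t)}{h(st)}<\frac{\pi^2}{4\kappa}.\tag{13}$$

This proves the first claim and shows that $\kappa(1-\rho)<\pi^2/2$ for every $\lambda$. If $s>1$ is fixed and $\kappa\to\infty$, then $t\to1/s$, and (13) gives $\kappa(1-\rho)\to c(s)/2$. Letting $s\to\infty$ completes the proof. □

**Remark 1.** At the classical step size $\lambda=2/(L+\mu)$, the map $Q$ is a $q$-contraction with $q=(\kappa-1)/(\kappa+1)$, and (4) becomes

$$\rho=\tan(\pi q/4)<q.$$

Thus (11) beats the rate $q$, which is optimal for general $q$-contractions [11]. In the two outer cases of (4), the values of $1/K$ on $\mathbb T$ lie on one circle, and the lower bound is the classical one for a disc [14]. In the middle case they lie on two tangent circles.

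**Remark 2.** The parameters in (3) satisfy $\alpha_ks<2$. For $T=N_{\{0\}}$ and $M=\mu I$, each step of (3) therefore multiplies the error by $1-\alpha_k\lambda\mu>1-2/\kappa$. Since (3) can attain the rate $q$, its best rate is $1-(2+o(1))/\kappa$. By Theorem 1, the number of evaluations per digit of accuracy can be reduced by the factor $\pi^2/4$ as $\kappa\to\infty$, and by no more.

### 3.3. The Optimal Error in the General Case

Throughout this subsection, $\mu=0$. The hard operator is now a normal cone to a simplex plus a skew-adjoint map. Building a hard instance from vectors with prescribed inner products follows Drori [19] and Drori and Taylor [20], who did so for smooth convex minimization.

**Lemma 5.** *Let $F$ be self-adjoint on a Euclidean space $E$. Let $p_0,\dots,p_N$ be linearly independent, with*

$$\langle Fp_j,p_i\rangle=\|p_i\|^2,\qquad0\le j<i\le N.\tag{14}$$

*Then there is a firmly nonexpansive $J:E\to E$ with bounded range such that $J0=0$ and $JF(\mathcal A_{i-1})\subset\mathcal A_i$ for $1\le i\le N$.*

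**Proof.** By linear independence, there is a skew-adjoint $B$ on $E$ with

$$\langle Bp_j,p_l\rangle=\langle p_l-p_j,p_l\rangle,\qquad1\le j\le l\le N.$$

Put $\Delta=\operatorname{conv}\{0,p_1,\dots,p_N\}$ and $J=(I+B+N_\Delta)^{-1}$. By Lemma 1, $J$ is firmly nonexpansive. Its range lies in $\Delta$, and $J0=0$.

Let $y\in\mathcal A_{i-1}$ and $\Delta_i=\operatorname{conv}\{p_1,\dots,p_i\}$. Put

$$p=(I+B+N_{\Delta_i})^{-1}Fy,\qquad g=Fy-p-Bp\in N_{\Delta_i}(p).$$

For $l\ge i$, (14) gives $\langle Fy,p_l\rangle=\|p_l\|^2$, and the definition of $B$ gives $\langle p+Bp,p_l\rangle=\|p_l\|^2$. Hence $\langle g,p_l\rangle=0$ for $l\ge i$. Since $p_i\in\Delta_i$, it follows that $\langle g,p\rangle\ge\langle g,p_i\rangle=0$.

Consequently, the inequality $\langle g,v-p\rangle\le0$, which holds on $\Delta_i$, also holds for $v\in\{0,p_{i+1},\dots,p_N\}$. Thus $g\in N_\Delta(p)$, and $JFy=p\in\mathcal A_i$. □

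For $v=(v_0,\dots,v_N)\in\mathbb R^{N+1}$, write $S_l=v_0+\dots+v_l$.

**Lemma 6.** *Let $\beta>0$ and $\delta_0,\dots,\delta_N>0$. Let $Y$ be a symmetric matrix with all diagonal entries equal to $\tau/s$. Suppose that, for all $v\in\mathbb R^{N+1}$,*

$$v^\top Yv\ge\beta S_N^2,\qquad\tau\|v\|^2-(s-1)v^\top Yv\le\sum_{l=0}^N\delta_lS_l^2.\tag{15}$$

*Then $\varepsilon_N(\lambda)^2\ge LR^2\beta/\sum_l\delta_l$.*

**Proof.** Put $D_{ij}=\sum_{l\ge\max(i,j)}\delta_l$, so that $v^\top Dv=\sum\delta_lS_l^2$. By (15), the matrix $X=D+(s-1)Y-\tau I$ is positive semidefinite. Increasing every $\delta_l$ slightly and passing to the limit at the end, we may assume that $X$ is positive definite.

Choose $p_i\in E=E_0\oplus E_1$ whose components in the Euclidean spaces $E_0$ and $E_1$ have Gram matrices $X$ and $Y$. These vectors are linearly independent. Let $G=0\oplus sI$. For $j<i$,

$$\langle Fp_j,p_i\rangle=X_{ij}-(s-1)Y_{ij}=D_{ii},$$

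and for every $i$,

$$\|p_i\|^2=X_{ii}+Y_{ii}=D_{ii}+sY_{ii}-\tau=D_{ii}.$$

Lemma 5 now gives a chain with $\|p_0\|^2=\sum\delta_l$. If $p=\sum v_ip_i\in\mathcal A_N$, then $S_N=1$ and $\|p\|_G^2=s\,v^\top Yv\ge s\beta$. Apply Lemma 4. □

The upper bound for $s>1$ uses two stages. The first makes the error small in the seminorm $\|\cdot\|_G$ while barely increasing its norm. This needs an argument because $Q$ may be expansive. We use the regularized fixed points of Browder [21].

**Lemma 7.** *Let $s>1$ and $\eta>0$. There is a span method, with length and coefficients depending only on $s$ and $\eta$, whose output $w$ satisfies*

$$\|w-y^*\|\le(1+\eta)\|y^*\|,\qquad\|w-y^*\|_G\le\eta\|y^*\|$$

*for every admissible instance and every fixed point $y^*$ of $Q$.*

**Proof.** For $0<\tau\le1/2$, let $Q_\tau p=Q((1-\tau)p)$. Write $I-J_{T/\lambda}=(I+B)^{-1}$ with $B$ maximally monotone. The equation $Q_\tau p=p$ reads

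$$Ax\in\big(\tau I+(1-\tau)G+B\big)p,$$

so it has a solution $p_\tau$ by Lemma 1. Put $d=p_\tau-y^*$. At $y=(1-\tau)p_\tau$ we have $y-y^*=(1-\tau)d-\tau y^*$, and (7) gives

$$\tau\|d\|^2+(1-\tau)\|d\|_G^2\le-\tau\langle d,Fy^*\rangle\le\tau\big(\|d\|+\sqrt s\,\|d\|_G\big)\|y^*\|.$$

The right-hand side is at most $\frac\tau2\|d\|^2+\frac14\|d\|_G^2+(\frac\tau2+\tau^2s)\|y^*\|^2$. Hence

$$\|d\|^2+\frac1{2\tau}\|d\|_G^2\le(1+2\tau s)\|y^*\|^2.$$

For a small $\tau=\tau(s,\eta)$, the point $p_\tau$ therefore satisfies both claims with $\eta/2$ in place of $\eta$, and $\|p_\tau\|\le3\|y^*\|$.

The pair $(Q_\tau,p_\tau)$ satisfies (7) with $(1-\tau)F$ in place of $F$. Apply Proposition 1 with $a=1-\tau$ and $b=s-1$. After $n$ steps we obtain a point $w$ with $\|w-p_\tau\|\le6\|y^*\|/|\gamma_n|$. Since $|\gamma_n|\to\infty$, a large $n=n(s,\eta)$ suffices. □

**Lemma 8.** *Let $1<s<s'$, $\theta=\pi/s'$ and $k_j=\dfrac{2\sin j\theta}{(s'-1)j\theta}$. Given $w\in H_2$, define*

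$$y_n=w+\sum_{j=1}^nk_j(p_{n-j}-w),\qquad p_n=Qy_n\quad(0\le n<N),\qquad\bar p=\frac1N\sum_{n<N}p_n.$$

*There is $C=C(s,s')$ such that, for every admissible instance and every fixed point $y^*$,*

$$\|\bar p-y^*\|_G^2\le\frac{N+C}{N^2}\Big(\frac{s'}{c(s')}\|w-y^*\|^2+C\|w-y^*\|_G^2\Big).$$

**Proof.** The scheme and (7) are invariant under translation, so we take $y^*=0$. Then $y_n=\sum_{j=1}^nk_jp_{n-j}+r_nw$, where $r_n=1-\sum_{j=1}^nk_j$.

Let $\Gamma=\{e^{\mathrm it}:\theta<|t|\le\pi\}$ and $W=s'/(s'-1)$. For $j\ge1$ and $n\ge0$,

$$W\!\int_\Gamma1=1,\qquad W\!\int_\Gamma z^{\pm j}=-\frac{k_j}2,\qquad W\!\int_\Gamma\frac1{|1-z|^2}=\frac{s'}{c(s')},\qquad2W\!\int_\Gamma\frac{z^{-n}}{1-z}=r_n.$$

The first three identities are direct integrations. The last holds for $n=0$ because $\operatorname{Re}\frac2{1-z}=1$ on $\Gamma$, and it follows for all $n$ by taking successive differences.

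Put $\hat p=\sum_{n<N}p_nz^n$ and $\hat w=w/(1-z)$. Summing (7) and using these identities, we find

$$0\ge\sum_{n<N}\big(\|p_n\|^2-\langle p_n,Fy_n\rangle\big)=\int_{\mathbb T}\|\hat p\|_G^2+W\!\int_\Gamma\big(\langle\hat p-\hat w,F(\hat p-\hat w)\rangle-\langle\hat w,F\hat w\rangle\big).$$

Since $0\preccurlyeq G\preccurlyeq sI$, we have $-\frac{s-1}sG\preccurlyeq F\preccurlyeq I$. With $\beta=W(s-1)/s<1$, it follows that

$$\int_{\mathbb T}\|\hat p\|_G^2-\beta\int_\Gamma\|\hat p-\hat w\|_G^2\le\frac{s'}{c(s')}\|w\|^2.$$

Below, $C_1,C_2,C_3$ depend only on $s$ and $s'$. Young's inequality gives $\beta\|\hat p-\hat w\|_G^2\le\frac{1+\beta}2\|\hat p\|_G^2+C_1\|\hat w\|_G^2$. Let $\psi=(1-\beta)/2$ on $\Gamma$ and $\psi=1$ elsewhere. Then

$$\int_{\mathbb T}\psi\|\hat p\|_G^2\le\frac{s'}{c(s')}\|w\|^2+C_2\|w\|_G^2.$$

Finally, let $\chi=\sum_{n<N}z^n$. Since $|\chi|\le2/|1-z|$, we have $\int_{\mathbb T}|\chi|^2/\psi\le N+C_3$. The claim follows from $N\bar p=\int_{\mathbb T}\hat p\,\overline\chi$ and the Cauchy–Schwarz inequality. □

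**Theorem 2.** *Let $\mu=0$, $\lambda>0$ and $s=\lambda L$, and let $c$ be given by (5). Then the following hold.*

*(i) If $s\le1$, then $\varepsilon_N(\lambda)=R\sqrt L/\sqrt{4sN+1}$ for all $N\ge1$.*

*(ii) If $s>1$, then*

$$\varepsilon_N(\lambda)\ge\frac{R\sqrt L}{\sqrt{c(s)}\,\big(\sqrt N+\sqrt{s/2}\big)}\quad(N\ge1),\qquad\lim_{N\to\infty}N\varepsilon_N(\lambda)^2=\frac{LR^2}{c(s)}.$$

*(iii) Even if $\lambda$ is chosen as a function of $N$, we have*

$$\inf_{\lambda>0}\varepsilon_N(\lambda)\ge\frac{R\sqrt L}{2\pi\sqrt N}\quad(N\ge1),\qquad\lim_{N\to\infty}\sqrt N\,\inf_{\lambda>0}\varepsilon_N(\lambda)=\frac{R\sqrt L}\pi.$$

**Proof.** (i) In Lemma 6, let $Y$ be the all-ones matrix, $\beta=1$ and $\tau=s$. We have

$$s\|v\|^2+(1-s)S_N^2\le sS_0^2+2s\sum_{l=1}^N(S_l^2+S_{l-1}^2)+(1-s)S_N^2.$$

The weights on the right sum to $4sN+1$, which proves the lower bound.

For the upper bound, take $y_1=0$, $p_n=Qy_n$ and $y_{n+1}=2p_n-y_n$ for $1\le n\le N$. As in [4], we use the seminorm of $F\succcurlyeq0$. By (7),

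$$\|y_n-y^*\|_F^2-\|y_{n+1}-y^*\|_F^2=4\langle p_n-y^*,F(y_n-p_n)\rangle\ge4\|p_n-y^*\|_G^2.$$

Summing, and using $F+G=I$ and $sF\succcurlyeq(1-s)G$, we get

$$s\|y_1-y^*\|_G^2+4s\sum_{n=1}^N\|p_n-y^*\|_G^2+(1-s)\|y_{N+1}-y^*\|_G^2\le s\|y^*\|^2.$$

Return the convex combination

$$\bar y=\frac{sy_1+4s\sum_{n=1}^Np_n+(1-s)y_{N+1}}{4sN+1}.$$

Then $\|\bar y-y^*\|_G^2\le s\|y^*\|^2/(4sN+1)$, and (6) gives the upper bound.

(ii) Put $\theta=\pi/s$, $\tau=1/(4\sin^2(\theta/2))$ and $\sigma(z)=\min\{\tau,|1-z|^{-2}\}$ on $\mathbb T$. Then

$$\int_{\mathbb T}\sigma=\frac\tau s+\frac1{2\pi}\cot\frac\theta2=\frac\tau s+\frac{s-1}{c(s)}.\tag{16}$$

Since $\sin(\theta/2)\ge1/s$ and $\cot(\theta/2)\le2s/\pi$, this integral is at most $s/4+s/\pi^2<s/2$. With $\hat v=\sum v_iz^i$, define $Y$ by

$$v^\top Yv=\frac{S_N^2}{c(s)}+\frac1{s-1}\int_{\mathbb T}(\tau-\sigma)|\hat v|^2.$$

By (16), its diagonal entries equal $\tau/s$. The first condition in (15) holds with $\beta=1/c(s)$. The left-hand side of the second condition is at most $\int_{\mathbb T}\sigma|\hat v|^2$.

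Summation by parts gives $\hat v=(1-z)\sum_{l<N}S_lz^l+S_Nz^N$. Put $r=\sqrt{s/2}$. Since $\sigma|1-z|^2\le1$, the triangle and Cauchy–Schwarz inequalities yield

$$\int_{\mathbb T}\sigma|\hat v|^2\le\Big(\Big(\sum_{l<N}S_l^2\Big)^{1/2}+r|S_N|\Big)^2\le(\sqrt N+r)\Big(\frac1{\sqrt N}\sum_{l<N}S_l^2+rS_N^2\Big).$$

These weights sum to $(\sqrt N+r)^2$, and Lemma 6 proves the lower bound.

For the upper bound, run the method of Lemma 7, and spend the remaining evaluations on the method of Lemma 8. By (6),

$$\limsup_{N\to\infty}N\varepsilon_N(\lambda)^2\le\frac{R^2}\lambda\Big(\frac{s'}{c(s')}(1+\eta)^2+C(s,s')\eta^2\Big).$$

Let $\eta\downarrow0$, and then let $s'\downarrow s$.

(iii) For $s>1$, take the chain from the proof of Theorem 1 with $a=0$ and $b=s-1$. It has $G=sI$, so Lemma 4 gives

$$\frac{\varepsilon_N(\lambda)}{R\sqrt L}\ge\Big(\frac{s-1}{s+1}\Big)^N\ge e^{-2N/(s-1)}.\tag{17}$$

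If $s\le2N$, the first claim follows from (i), (ii) and $c(s)<\pi^2$. If $s>2N$, it follows from (17), because $\big(\frac{2N-1}{2N+1}\big)^N$ increases with $N$ and is thus at least $1/3$.

For the limit, let $N\ge2$. If $s\ge1+4N/\log N$, then (17) gives $\varepsilon_N(\lambda)\ge R\sqrt{L/N}$. For all smaller $s$, parts (i) and (ii) give $\varepsilon_N(\lambda)\ge(1-o(1))R\sqrt L/(\pi\sqrt N)$, uniformly in $s$. The reverse asymptotic inequality follows from (ii) and $c(s)\to\pi^2$. □

## 4. Applications

In [3], the resolvent of a finite sum is reduced to (1) in a product space. There $A$ is prescribed and $T$ acts coordinatewise, so one might expect an easier problem. For span methods it is equally hard.

**Problem 1.** *Fix $m\ge2$ and $\alpha>0$. Let $H$ be a real Hilbert space and let $U\in\mathcal P_\alpha(H)$. Suppose that $T_1,\dots,T_m$ and their sum are maximally monotone on $H$. Given $x\in H$, compute $J_{U^{-1}\sum_iT_i}(x)$.*

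This is (1) with $H_2=H^m$, $Au=(u,\dots,u)$ and $T=T_1\times\dots\times T_m$. We may take $L=m/\alpha$.

**Theorem 3.** *Theorem 2 remains true, with $L=m/\alpha$, if $\varepsilon_N(\lambda)$ is replaced by the optimal worst-case error of span methods over the instances of Problem 1 that have a dual solution of norm at most $R$.*

**Proof.** The upper bounds in Theorem 2 were obtained by span methods, so they apply. Every chain used for its lower bounds has the form $E=E_0\oplus E_1$, $G=0\oplus sI$. Either $E_0=\{0\}$, or the chain comes from Lemma 6. In the latter case $J$ has bounded range, and $E_0$ can be chosen of even dimension. Normalize so that $\|p_0\|=R/\lambda$.

Split $E_0$ into orthogonal planes. Let $\Omega$ rotate each plane by $2\pi/m$ and act as the identity on $E_1$. Then $\frac1m\sum_{i=1}^m\Omega^i$ is the orthogonal projection onto $E_1$. Take $H=E$ and $U=\alpha I$. The isometry

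$$\Theta e=m^{-1/2}(\Omega e,\dots,\Omega^me)$$

therefore satisfies $\lambda M\Theta=\Theta G$. Put $y^*=(y_1^*,\dots,y_m^*)=-\Theta p_0$ and $x=\lambda U^{-1}A^*y^*$. By Lemma 1(i), we can define maximally monotone operators $T_i$ through

$$(I-J_{T_i/\lambda})w=y_i^*+m^{-1/2}\,\Omega^iJ\big(m^{1/2}\Omega^{-i}(w-y_i^*)\big).$$

If $E_0=\{0\}$, all the $T_i$ coincide. Otherwise they have bounded range and hence full domain. In both cases their sum is maximally monotone.

Substitution in (2) gives $Q\Theta e=\Theta(JF(p_0+e)-p_0)$ for $e\in E$. Thus $Qy^*=y^*$, and the output of every span method lies in $\Theta(\mathcal A_N-p_0)$. By (6), the estimate (9) holds. All lower bounds in Theorem 2 were derived from (9). □

**Remark 3.** Scaled proximity operators behave differently. Let $T=\partial\varphi$, with $\varphi$ proper, convex and lower semicontinuous. In the variable $v=\lambda y$, the map $Q$ is the proximal gradient map of

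$$\Phi(v)=\tfrac12\langle v,Mv\rangle-\langle Ax,v\rangle+\varphi^*(v),$$

and $\Phi(v)-\Phi(v^*)\ge\frac12\|u(y)-u^*\|_U^2$. For $\lambda=1/L$, the fast dual proximal gradient method [9] is a span method, and its error is at most $2R\sqrt L/(N+1)$. With the same step size, the optimal error for general monotone $T$ is exactly $R\sqrt L/\sqrt{4N+1}$. By Theorem 2(iii), no other fixed step size closes this gap.

## 5. Conclusions

We determined how far the fixed-point approach of [1–3] can be accelerated when $T$ is an arbitrary maximally monotone operator and the step size is fixed. Long steps combined with extrapolation improve the constants, with the limits $\pi^2/4$ for the gain in the linear rate and $1/\pi$ for the constant in the sublinear bound. They do not improve the orders $\kappa$ and $N^{-1/2}$. A deterministic method with better worst-case orders must vary $\lambda$ or use more than evaluations of $Q$.

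Our lower bounds allow the dimension to grow with $N$, and they cover randomized methods only when these are span methods. We have not determined the complexity of methods that may evaluate $Q$ with a different step size at each call.
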